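# Hybrid divide-and-conquer for tree search: a counting proof of the speed-up criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer with too few qubits for a whole backtracking search can still take over the lower parts of the search tree. Rennela, Brand, Laarman and Dunjko showed that this gives a polynomial speed-up over the underlying classical algorithm under three conditions: the delegated subtrees are exponentially large on average; the quantum subroutine is polynomially faster on exponentially large subtrees and no slower on the others; and queries are efficient. We prove their theorem by a direct count of a few lines, with the same saving. The count needs neither their leaf-counting lemma nor their concave optimization, so it also removes their assumption that the quantum cost is an increasing concave function of the tree size. Separately, we shorten the route to their application to the PPSZ algorithm. Using a different hybrid algorithm and the sparsification lemma, we improve on the worst-case PPSZ bound for all $k$-CNF formulas, given any fixed linear number of qubits.

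## 1 Introduction

The number of available qubits limits the instances on which a quantum algorithm can be run. For a recursive algorithm there is a natural remedy: recurse classically until a subproblem fits on the device, and then hand it over. The question is whether $\kappa n$ qubits then give a polynomial speed-up on instances of size $n$, however small the constant $\kappa$ is.

Dunjko, Ge and Cirac [1] obtained such a speed-up for a derandomized form of Schöning's algorithm. Ge and Dunjko [2] extended the method to algorithms whose run-times are bounded by recurrences. Rennela, Brand, Laarman and Dunjko [3] then treated search trees of irregular shape, the setting of quantum backtracking [4, 5]. Their main result [3, Theorem 3.1] gives general sufficient criteria for a speed-up. They apply it to the PPSZ satisfiability algorithm [6], for formulas of bounded index width and under an assumption on the variable order.

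The proof of the criteria in [3] is the only one we know of. It contracts unary paths to estimate the number of leaves of a binary tree, and uses this to bound the classical and hybrid costs in terms of the classically explored part. It then compares two averages by maximizing a sum of concave functions under a constraint.

Our contributions are the following.

- We prove the criteria by comparing each subtree with a single size threshold (Theorem 3.1). Subtrees above the threshold are cheap per vertex, and those below it are too few to matter. The proof cites no other result, and assumes neither concavity nor monotonicity of the quantum cost.
- We observe that the resulting exponent is optimal. For exponentially large trees with efficient queries, the condition on the average subtree size is also necessary (Section 3.3).
- We give a hybrid form of PPSZ that lowers its worst-case exponent $\gamma_k$ to $\gamma_k-\kappa/2+\varepsilon$, for $0<\kappa\le\gamma_k$ and any $\varepsilon>0$, on all $k$-CNF formulas (Theorem 4.2). This algorithm differs from that of [3], and its analysis uses three published results stated in Section 2.2.

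The framework is that of [3], including the idea of measuring the classical part of the tree by its leaves. Splitting a sum at a threshold is a standard device.

Section 2 gives the background. Section 3 contains the complete proof of the main theorem. Section 4, which that proof does not need, treats PPSZ, and Section 5 discusses the scope of the results.

## 2 Background

### 2.1 The hybrid divide-and-conquer method

Let $\mathcal A$ be a classical backtracking algorithm, and let $\mathcal A_Q$ be a quantum algorithm for the same subproblems. The hybrid algorithm $\mathcal A_H$ follows $\mathcal A$, but calls $\mathcal A_Q$ as soon as the current subproblem can be solved with $\kappa n$ qubits.

As in [3], work is counted in queries to the search tree. The run-time of an algorithm is the total time of its queries, each of which takes at least one step. The symbols $O^*$, $\Omega^*$ and $\Theta^*$ hide polynomials in $n$. These may depend on fixed constants such as $\kappa$, but not on the instance or the subtree.

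**Definition 2.1** (Hybrid speed-ups [3]). The speed-up is *genuine* if
$$\mathrm{Time}(\mathcal A_H)=O\big(\mathrm{Time}(\mathcal A)^{1-\varepsilon}\big)$$
for some constant $\varepsilon>0$. It is *threshold-free* if it is genuine for every $\kappa>0$, where $\varepsilon$ may depend on $\kappa$.

### 2.2 Satisfiability and quantum search

This subsection is used only in Section 4.

A $k$-CNF formula is a set of clauses with at most $k$ literals each. It *$s$-implies* $x=b$ if some set of at most $s$ of its clauses entails $x=b$. A *PPSZ trial* draws a uniform order of the $n$ variables and a uniform coin $r_x$ for each variable $x$, and processes the variables in that order. It sets $x=b$ if the formula, restricted by the earlier choices, $s$-implies this (taking $b=0$ if both values are implied). Otherwise it sets $x=r_x$. The trial *succeeds* if the final assignment satisfies the formula.

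We use three published results.

**(P) Success probability** [6, 7, 8]. For each $k\ge3$ there is a constant $0<\gamma_k<1$ with the following property. For every $\eta>0$ there is a constant $s$ such that a trial succeeds with probability $\Omega(2^{-(\gamma_k+\eta)n})$ on every satisfiable $k$-CNF formula. One may take $\gamma_3=2\ln2-1$. Any smaller constant with this property can be used below; see [9] for an improved analysis.

**(S) Sparsification** [10, 11]. For all $k$ and $\eta>0$ there is a constant $d$ such that any $k$-CNF formula can be rewritten, in time $O^*(2^{\eta n})$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables. In each of these, every variable occurs in at most $d$ clauses.

**(G) Quantum search** [12, 13]. If $g:\{0,1\}^m\to\{0,1\}$ is not identically zero, then $O(2^{m/2})$ Grover iterations suffice to find some $z$ with $g(z)=1$, with probability at least $1/4$. The number of solutions need not be known. An iteration consists of Hadamard gates and two phase flips, conditioned on $g(z)=1$ and on $z=0$ respectively.

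## 3 Hybrid speed-ups for backtracking algorithms

We recall the decomposition of [3], prove the criteria, and then show that they are tight.

### 3.1 The search tree decomposition

On an instance of size $n$, the algorithm $\mathcal A$ explores a rooted tree $\mathcal T$ of height at most $n$, with at most two children per vertex. It makes one query at each of the $T<2^{n+1}$ vertices.

If $\mathcal A_Q$ fits on the device at some vertex, it is assumed to fit at all descendants. The topmost vertices at which it fits are the *cut-off vertices*. The vertices at which it does not fit form the *top* of the tree, of size $T_0$.

Delete all proper descendants of the cut-off vertices, and let $v_1,\dots,v_J$ be the leaves of what remains. If $v_j$ is a cut-off vertex, let $T_j$ be the size of its subtree in $\mathcal T$, and let $Q_j$ be the number of queries that $\mathcal A_Q$ makes on that subtree. Otherwise $v_j$ is a leaf of $\mathcal T$ lying in the top, and we assign it an empty subtree, with $T_j=Q_j=0$. The classical and hybrid query counts are then
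$$T=T_0+\sum_{j=1}^J T_j,\qquad T_H=T_0+\sum_{j=1}^J Q_j .$$

Our $J$ is the number $J_\ell$ in the proof in [3]. Counting only the leaves of a nonempty top would change it by a factor $O(n)$, which has no effect below.

### 3.2 Criteria for speed-ups

**Theorem 3.1** (cf. [3, Theorem 3.1]). *Fix $\kappa$ and a family of instances. Suppose that the following hold for constants $\lambda>0$ and $0<\delta<1$.*

1. *(Large average) $\frac1J\sum_{j=1}^J T_j=\Omega^*(2^{\lambda n})$.*
2. *(Faster subroutine) $Q_j\le T_j$ for all $j$. For every fixed $\gamma>0$, the subtrees with $T_j\ge2^{\gamma n}$ satisfy $Q_j=O^*(T_j^{1-\delta})$.*
3. *(Efficient queries) Each query of $\mathcal A$ or $\mathcal A_Q$ takes polynomial time.*

*Then $T_H=O^*(2^{-\lambda\delta n}\,T)$, and the speed-up is genuine, with any exponent $0<\varepsilon<\lambda\delta$. If such $\lambda$ and $\delta$ exist for every $\kappa>0$, the speed-up is threshold-free.*

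The hypotheses of [3] imply these. Their first condition has $\Theta^*$ in place of $\Omega^*$. Their second additionally requires $Q_j=\Phi(T_j)$ for an increasing concave function $\Phi$. Taking $\delta<1$ is no restriction, since Condition 2 stays true when $\delta$ is decreased.

*Proof.* Put $B=2^{\lambda n}$. Since $\sum_{j\ge1}T_j\le T$, Condition 1 gives $J=O^*(T/B)$. We count the queries in three groups.

- *The top.* It is covered by the $J$ paths from the root to $v_1,\dots,v_J$. So it costs at most $(n+1)J=O^*(T/B)$.
- *Subtrees with $T_j\le B$.* Each costs $O^*(B^{1-\delta})$, by the first half of Condition 2 if $T_j\le B^{1-\delta}$ and by the second half otherwise. There are at most $J$ of them, so together they cost $O^*(TB^{-\delta})$.
- *Subtrees with $T_j>B$.* Each costs $O^*(T_j^{1-\delta})=O^*(T_jB^{-\delta})$. Their sizes sum to at most $T$, so together they cost $O^*(TB^{-\delta})$.

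Hence $T_H=O^*(2^{-\lambda\delta n}T)$. For $0<\varepsilon<\lambda\delta$, Condition 3 and $T^{\varepsilon}=O(2^{\varepsilon n})$ now give
$$\mathrm{Time}(\mathcal A_H)\le \mathrm{poly}(n)\,2^{-(\lambda\delta-\varepsilon)n}\,T^{1-\varepsilon}=O(T^{1-\varepsilon}).$$
As $\mathrm{Time}(\mathcal A)\ge T$, the speed-up is genuine. Applying this to each $\kappa$ gives the last statement. ∎

The same proof covers the variants mentioned in [3].

- To allow subexponential overheads, let the starred symbols hide factors $2^{o(n)}$. The last display still absorbs them.
- For an online algorithm, let $\mathcal T$ be the part of the tree explored before termination, and impose the conditions on that part.
- For trees with at most $p$ children per vertex, where $p\ge2$ is constant, we have $T<p^{n+1}$. Any $\varepsilon<\lambda\delta/\log_2p$ then works.

If $\mathcal A_Q$ has bounded error, repeat each call $O(n)$ times and take the majority. A union bound over the $2^{O(n)}$ calls shows that $\mathcal A_H$ has bounded error, at polynomial extra cost.

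### 3.3 Tightness of the criteria

The exponent $\lambda\delta$ cannot be increased, as the complete binary tree considered in [3] shows. Let $0<\lambda\le1$, take the complete tree of height $n$, and delegate its subtrees of height $\lfloor\lambda n\rfloor$ at cost $Q_j=\lceil T_j^{1-\delta}\rceil$. Then $J=\Theta(2^{(1-\lambda)n})$ and $T_0=J-1$, so
$$T_H=\Theta\big(2^{(1-\lambda\delta)n}\big)=\Theta\big(T^{1-\lambda\delta}\big).$$

Condition 1 is also necessary in the following sense.

**Proposition 3.2.** *Suppose that $T\ge2^{cn}$ for a constant $c>0$, that Condition 3 holds, and that every call to $\mathcal A_Q$ makes at least one query. If $\mathcal A_H$ achieves a genuine speed-up, then Condition 1 holds for some $\lambda>0$.*

*Proof.* For some $0<\varepsilon<1$ we have $T_H=O^*(T^{1-\varepsilon})=O^*(2^{-c\varepsilon n}T)$. In particular, $T_0\le T_H\le T/2$ for large $n$. Each $v_j$ either lies in the top or causes a call to $\mathcal A_Q$, so $J\le T_H$. The average subtree size is therefore
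$$\frac{T-T_0}{J}\ge\frac{T}{2T_H}=\Omega^*(2^{c\varepsilon n}).\qquad∎$$

## 4 Threshold-free speed-ups for PPSZ

The obstacle in PPSZ is memory: a trial assigns $n$ variables, while the device has only $\kappa n$ qubits. In [3] this is handled by restricting the index width of the formula and applying reversible pebbling. We instead recompute each value whenever it is needed. This is affordable because, on a sparse formula, a trial can almost always be carried out by a circuit of depth $o(n)$.

### 4.1 Trials as shallow circuits

Our circuits have NOT gates, constants, and AND gates with two inputs. The estimate on chains in the next proof is the random-order argument of Nguyen and Onak [14].

**Lemma 4.1.** *Fix $k$, $d$ and $s$. Let $F$ be a $k$-CNF formula in which each variable occurs in at most $d$ clauses, and let $p$ be the success probability of a trial on $F$. In polynomial time one can construct a circuit $C$, with $N=3n^2+n$ inputs and depth $O(n/\log n)$, such that:*

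- *if $F$ is unsatisfiable, then $C$ rejects every input;*
- *if $F$ is satisfiable and $n$ is large enough, then $C$ accepts a uniform input with probability at least $p/2$.*

*Proof.* Call two variables adjacent if they share a clause. Let $\Gamma(x)$ be the set of other variables within distance $s$ of $x$, so that $|\Gamma(x)|\le D:=(kd)^s$. The *local rule* sets $x$ as a trial does, but uses only those clauses of $F$ whose variables all lie in $\Gamma(x)\cup\{x\}$.

As long as the restricted formula is satisfiable, the local rule agrees with the trial. Indeed, suppose that a set $G$ of at most $s$ restricted clauses entails $x=b$. The clauses of $G$ outside the connected component of $x$ in $G$ are satisfiable and involve other variables. So that component alone entails $x=b$. It has at most $s$ clauses, and hence comes from clauses available to the local rule. In particular, the two rules agree at every step of a successful trial.

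For each variable $x$, the circuit reads a coin $r_x$ and a $3n$-bit time stamp $t_x$. It starts with the assignment $y^0=0$ and performs $L=\lceil3n/\log_2n\rceil$ rounds. In round $i$, it computes every $y^i_x$ by the local rule, from $r_x$ and the values $y^{i-1}_u$ of those $u\in\Gamma(x)$ with $t_u<t_x$. It outputs $F(y^L)$, so it never accepts if $F$ is unsatisfiable.

The comparisons and the final evaluation have depth $O(\log n)$. Each round has constant depth, because each local rule is a function of at most $2D+1$ bits: the coin, the neighbouring values and the comparison results. Tabulating these functions constructs $C$ in polynomial time, with depth $O(n/\log n)$.

A *chain* of length $\ell$ is a sequence $x_1,\dots,x_\ell$ with strictly increasing stamps and with $x_i\in\Gamma(x_{i+1})$ for all $i<\ell$. Suppose that the stamps are distinct, and that the trial using their order and the coins $r$ succeeds with output $y$. By induction on $i$, we have $y^i_x=y_x$ whenever every chain ending at $x$ has length at most $i$. So if there is no chain of length $L$, then $y^L=y$ and $C$ accepts.

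Conditioned on being distinct, the stamps induce a uniform order. Two stamps coincide with probability at most $n^22^{-3n}$. A chain of length $L$ exists with probability at most
$$nD^L/L!\le n(eD/L)^L=2^{-3n+o(n)}.$$
Thus $C$ accepts with probability at least $p-2^{-3n+o(n)}$. If $F$ is satisfiable then $p\ge2^{-n}$, since a trial succeeds whenever $r$ is itself a satisfying assignment. The claim follows. ∎

### 4.2 The hybrid algorithm

The input of $C$ does not fit on the device, so we search over a short seed that generates pairwise independent inputs. This sampling method is due to Chor and Goldreich [15]. Paturi and Pudlák [16] also use hashing to reduce the randomness of satisfiability algorithms.

**Algorithm 1.** Given $\kappa$ and $\varepsilon$, put $\eta=\min(\varepsilon/3,\kappa/2)$ and $m=\lfloor(\kappa-\eta)n\rfloor$. Choose $s$ by (P), and let $R=\lceil c\,2^{(\gamma_k+\eta)n-m}\rceil$ for a sufficiently large constant $c$. Instances below a constant size are solved classically.

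1. Sparsify the input by (S), and construct $C$ for each resulting formula.
2. For each such $C$, repeat the following $R$ times. Classically draw a uniform affine map $h:\mathbb F_2^m\to\mathbb F_2^N$. Run (G) on $g=C\circ h$, and check the returned $z$ classically. If $g(z)=1$, answer "satisfiable".
3. If no check succeeds, answer "unsatisfiable".

**Theorem 4.2.** *Fix $k\ge3$, $0<\kappa\le\gamma_k$ and $\varepsilon>0$. Algorithm 1 decides the satisfiability of every $k$-CNF formula with one-sided error at most $1/3$. It uses at most $\kappa n$ qubits and time $O(2^{(\gamma_k-\kappa/2+\varepsilon)n})$.*

*Proof.* An unsatisfiable input is never accepted. For a satisfiable input, consider a satisfiable formula produced by (S). Let $X$ count the $z$ with $g(z)=1$, and let $\mu=\mathbb E X$. The points $h(z)$ are uniform and pairwise independent. So $\mathbb E X^2\le\mu+\mu^2$, and $\mu=\Omega(2^{m-(\gamma_k+\eta)n})$ by (P) and Lemma 4.1. Using Cauchy–Schwarz and $m\le\gamma_kn$, we get
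$$\Pr[X>0]\ge\frac{\mu}{1+\mu}=\Omega\big(2^{m-(\gamma_k+\eta)n}\big).$$
By (G), one of the $R$ repetitions therefore succeeds with probability at least $2/3$, if $c$ is large enough.

Each bit of $h(z)$ is a parity of bits of $z$, possibly negated. So $g$ has a circuit of depth $H=O(n/\log n)$, as does the test $z=0$. We evaluate these circuits by Bennett's uncomputation [17]. To XOR the value of a gate onto a target qubit:

1. recursively XOR its inputs onto at most two clean ancillas;
2. apply a Toffoli gate (for AND), or a CNOT and a NOT (for negation);
3. repeat the recursive calls to clear the ancillas.

This uses at most $2H$ ancillas and $O(4^H)=2^{o(n)}$ gates. With the target in state $|-\rangle$, it implements the required phase flip. The total number of qubits is $m+O(n/\log n)$, which is at most $\kappa n$ for large $n$.

The total time is at most
$$2^{\eta n}\cdot R\cdot2^{m/2}\cdot2^{o(n)}=2^{(\gamma_k-\kappa/2+5\eta/2)n+o(n)},$$
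and $5\eta/2<\varepsilon$. ∎

In the terms of Section 3, the seeds for each $h$ are the leaves of a complete subtree of height $m$. The saving $2^{-m/2}$ is that of Theorem 3.1 with $\lambda=\kappa-\eta$ and $\delta=1/2$.

Taking $\varepsilon<\kappa/2$ improves on the bound $2^{\gamma_kn}$ for arbitrarily small $\kappa$. For $\kappa>\gamma_k$, one uses only $\gamma_kn$ of the qubits.

## 5 Discussion

The proof of Theorem 3.1 shows that the distribution of the subtree sizes plays no role. Condition 1 is used only to ensure that the classical search stops at exponentially fewer points than the tree has vertices. The quantum cost may also depend on the shape of a subtree, as it does for Grover-based search, provided it obeys Condition 2.

Theorem 4.2 needs no restriction on the index width or the variable order. It compares worst-case bounds rather than run-times on individual formulas, and its oracle takes subexponential time. It makes no claim about the particular circuits constructed in [3].

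All speed-ups here are relative to a fixed classical algorithm, and none relies on a hardness hypothesis. A subexponential classical algorithm for 3-SAT has recently been reported (see [18]); we have neither checked nor used it. Such an algorithm would supersede Theorem 4.2 as a bound for 3-SAT, but would not affect the criteria of Section 3.
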